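# Counting the Letters in Memory Words with Gaps

Claude

*Autonomous unpublished manuscript*

*Abstract*—A memory word of a stationary process is a final segment of the past which determines the conditional distribution of the next letter. For ergodic processes on a finite alphabet, the lengths of the longest minimal memory word and of the shortest memory word can both be estimated from one sample. We ask whether this remains true when the words may have gaps and only their letters are counted. It does not, even for binary ergodic processes in which every word has positive probability. The reason is an approximation theorem. On every finite alphabet, every stationary process is a weak limit of Markov chains with strictly positive transition probabilities which consult only five past letters. On all sufficiently large finite alphabets two letters suffice, and one never does. Among ergodic processes with full support, one can decide in the limit whether at most one past letter is consulted. On large finite alphabets this cannot be done for any bound greater than one.

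## I. INTRODUCTION

A word $w$ is a memory word of a stationary process $\{X_n\}$ if, once the past is known to end with $w$, its remaining letters have no bearing on the conditional distribution of $X_0$. Morvai and Weiss [10] asked which lengths of such words can be found by watching a single sample. They gave a universal estimator for the length of the longest minimal memory word, which is the order of the process. They also proved that on a countable alphabet there is none for the length of the shortest. On a finite alphabet this obstruction disappears, since there are finitely many words of each length and each can be tested [11].

The length of a word counts every letter back to the most distant one that matters. A chain which consults only $X_{-1}$ and $X_{-365}$ has order 365, although it reads two letters. It is therefore natural to allow gaps in memory words, to count only the letters, and to ask again about the longest and the shortest. We consider finite alphabets and processes in which every word has positive probability. Without this last condition the problem degenerates, because a periodic sequence is determined by the single letter one period back. That example does not survive noise: a positive chain which consults only $X_{-p}$, $p\ge2$, has independent neighboring letters.

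We show that a few more letters change the picture completely. Positive chains which consult five past letters are weakly dense among all stationary processes, and on large alphabets so are those which consult two. It follows that neither the longest nor the shortest gapped memory can be estimated over the ergodic processes with full support. Moreover, no test of the hypothesis that a process is a positive chain with five lags has power above its level, against any stationary alternative.

Chains with few relevant lags have been studied as parametric models, for example by Kharin and Petlitskii [6] and by Ost and Takahashi [12]. There the process is assumed to belong to the model. For general ergodic processes, Bailey [2] proved that finite order cannot be distinguished from infinite order; see also [9] and Gallo and Leonardi [4]. Those arguments use Markov chains of unrestricted form, and they leave room for estimators which tend to infinity off the Markov class, as in [8], [10]. Our negative result strengthens Bailey's by confining the chains to five lags, and this rules out such estimators for the number of lags.

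We borrow the category argument of Section IV from [4], and the analysis of rare perturbations from Freidlin and Wentzell [3]. Steering limit measures by an embedded computation is an idea from cellular automata; see Hellouin de Menibus and Sablik [5] and Marsan and Sablik [7]. Those constructions may enlarge the alphabet or the neighborhood, while here both the alphabet and the number of inputs are fixed. Computation by a recurrence with two lags goes back to Wang [14].

Section II contains the definitions and shows what can be estimated. Section III proves the approximation theorems, and Section IV derives the limitations on estimation. A lemma on perturbed chains is proved in the Appendix.

## II. ESTIMATING THE NUMBER OF RELEVANT LAGS OF A POSITIVE MARKOV CHAIN

Let $\{X_n\}_{n=-\infty}^{\infty}$ be stationary with values in $A=\{0,1,\dots,b-1\}$, where $b\ge2$. We write $P$ for its law and $P(w)$ for the probability of a word $w$. The process has *full support* if $P(w)>0$ for all $w$.

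*Definition 2.1:* Let $D$ be a finite set of positive integers and let $w\in A^D$. We call $w$ a *memory pattern* of *size* $|D|$ if the event $\{X_{-\ell}=w_\ell \text{ for all }\ell\in D\}$ has positive probability and the conditional distribution of $X_0$ given $X_{-\infty}^{-1}$ is almost surely constant on it.

Memory words are the case $D=\{1,\dots,k\}$. Filling the gaps of a memory pattern in any way that has positive probability gives a memory word.

*Definition 2.2:* Let $G(X_{-\infty}^{-1})$ be the least size of a memory pattern which occurs in the past $X_{-\infty}^{-1}$, and put
$$S=\operatorname{ess\,inf} G,\qquad L=\operatorname{ess\,sup} G .$$
A finite set $\Lambda$ of positive integers is a *lag set* if the conditional distribution of $X_0$ given the past is a function of $(X_{-\ell})_{\ell\in\Lambda}$. Let $N$ be the least size of a lag set. The minimum of the empty set is $\infty$.

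Thus $S$ and $L$ are the gapped versions of the two lengths studied in [10], and $S\le L\le N$. A process without memory words has $S=L=N=\infty$.

A *positive chain* is a stationary Markov chain of finite order with strictly positive transition probabilities. Equivalently, it is a process with full support and $N<\infty$. It is ergodic and is determined by its transition probabilities. For such a chain, $N$ is the number of *relevant* lags, those at which a change of one letter can change the conditional distribution. Let $\mathcal M_k$ be the set of laws of positive chains with $N\le k$.

We use Theorem 2.1 of [10]: there are estimators $\chi_n$ which, for every stationary ergodic process, converge almost surely to the order if the process is Markov and to $\infty$ otherwise.

Let $\hat P_n(w)$ be the relative frequency of $w$ in the first $n$ observations. Let $N_n$ be the number of lags $\ell\le\chi_n$ for which
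$$|\hat P_n(ux)\hat P_n(u')-\hat P_n(u'x)\hat P_n(u)|>n^{-1/4}$$
for some letter $x$ and some words $u,u'$ of length $\chi_n$ which differ only at lag $\ell$. Let $m_n$ be the least $1\le m<n$ for which
$$\Big|\hat P_n(w_0\cdots w_m)-\prod_{i=0}^m\hat P_n(w_i)\Big|>n^{-1/4}$$
for some word $w_0\cdots w_m$. Finally, put
$$s_n=\begin{cases} n&\text{if }\chi_n\ne\chi_{n-1},\\ \max(N_n,2)&\text{if }\chi_n=\chi_{n-1}>m_n,\\ N_n&\text{otherwise.}\end{cases}$$

*Theorem 2.1:* For a stationary ergodic process with full support the following hold almost surely. If the process is Markov, then $s_n=N$ eventually. If it is not, then $\liminf s_n\ge2$ and $\limsup s_n=\infty$. In both cases $\min(s_n,2)$ converges to $\min(N,2)=\min(L,2)$.

PROOF: Suppose the process is Markov of order $r$. Eventually $\chi_n=r$. The law of the iterated logarithm for finite Markov chains gives $\hat P_n(w)-P(w)=o(n^{-1/4})$ for each $w$, so eventually $N_n=N$. This settles the cases $N=0$ and $N\ge2$. If $N=1$, the relevant lag is $r$, and the process consists of $r$ independent first order chains, interleaved. Any $r$ consecutive letters are then independent, so eventually $m_n\ge r$ and $s_n=1$.

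If the process is not Markov, then $\chi_n\to\infty$, so $s_n=n$ infinitely often. The process is not independent, so $m_n$ is eventually bounded by the ergodic theorem. Hence eventually $s_n\ge2$.

It remains to compare $L$ with $N$. Each vanishes exactly for independent processes. Suppose $L=1$. By full support, two one-letter memory patterns at different lags occur together with positive probability, so they give the same conditional distribution. If two different lags carried such patterns, then all one-letter memory patterns would give the same distribution, and the process would be independent. So only one lag carries them, and $N=1$. This proves Theorem 2.1.

## III. APPROXIMATING A STATIONARY PROCESS BY POSITIVE CHAINS WITH FEW LAGS

Let $\mathcal P$ be the compact metrizable space of stationary laws on $A^{\mathbb Z}$, in which convergence means convergence of $P(w)$ for every word $w$. For a word $w$, let $P_w$ be the law of its periodic repetition with a uniformly random phase.

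Positive chains are dense in $\mathcal P$: mix a given law with a small multiple of the uniform one and take Markov approximations. Applying the ergodic theorem to these chains, we see that for every $P\in\mathcal P$ there are words $w^{(p)}$ of length $p$ with
$$P_{w^{(p)}}\to P\qquad(p\to\infty).\tag{1}$$
Changing a bounded number of letters in each $w^{(p)}$ does not affect (1).

Our chains will spend nearly all their time copying the letter one period back. Noise would gradually randomize the word being copied. To prevent this, a rare event starts a deterministic computation which restores the desired word, whatever was there before. The word itself is encoded in the numerical values of the lags. We first set up the probabilistic part of this plan.

Fix a finite set $\Lambda$ of lags, with maximum $M$. A *state* is a word $x\in A^M$, regarded as the last $M$ letters. Its *context* is the list of its letters at the lags in $\Lambda$. We are given three objects.

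- A *rule* $F$ assigns a letter to each context. Appending this letter to $x$ and dropping the oldest letter gives the state $Tx$.
- A set $R$ of *rest states* is permuted by $T$. Its orbits correspond to periodic sequences. The contexts of rest states are called *quiet*.
- A *kick* assigns to each context a letter and a rate in $[0,1]$. We write $r(x)$ for the rate at $x$, and $x^+$ for the state obtained by appending the kick letter.

We assume the following.

**(A)** From every state one can reach $R$ by appending letters which obey $F$ at quiet contexts and are arbitrary at the other contexts.

*Lemma 3.1:* Under (A) there are a $T$-invariant probability $\pi$ on $R$ and probabilities $\rho(x,\cdot)$, $x\in R$, on the set of orbits in $R$ with these properties.

1. The mixture of periodic processes defined by $\pi$ is a limit of positive chains with lag set $\Lambda$.
2. If the $T$-trajectory of $x^+$ enters the orbit $O\subset R$, then $\rho(x,O)=1$.
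3. For every union $E$ of orbits, the flows into and out of $E$ balance:
$$\sum_{x\in R\setminus E}\pi(x)r(x)\rho(x,E)=\sum_{x\in E}\pi(x)r(x)\rho(x,R\setminus E).\tag{2}$$

The proof is in the Appendix.

*Theorem 3.1:* For every $b\ge2$, the set $\mathcal M_5$ is dense in $\mathcal P$.

PROOF: Let $p\ge5$, and let $u=u_0\cdots u_{p-3}$ be a word beginning with $001$. Put
$$m=\sum_{j=0}^{p-3}u_jb^j,\qquad \ell=mp+2,\qquad \Lambda=\{1,\ p,\ p+1,\ 2p,\ \ell\}.$$
The rule sets $X_t=X_{t-p}+1 \pmod b$ if at least one of the conditions

- *carry:* $X_{t-p-1}=b-1$ and $X_{t-1}=0$,
- *clock:* $X_{t-p}\ne X_{t-2p}$, $\ X_{t-p-1}\ne0$ and $X_{t-\ell}\ne b-1$

holds. Otherwise it sets $X_t=X_{t-p}$.

Let $R$ be the set of $p$-periodic states. Neither condition holds in $R$, so its orbits are the cyclic words of length $p$. At a quiet context the rule copies $X_{t-p}$, so (A) always permits copying. Since $M$ successive copies lead to $R$, (A) holds.

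The kick letter is $X_{t-p}+1\pmod b$. We call the kick an *ignition* if $X_{t-p-1}\ne0$ and $X_{t-\ell}\ne b-1$. Ignitions have rate $1$, and the other kicks have a small rate $\theta>0$.

We divide the cyclic words into three sets. The set $\Omega$ consists of those of the form $u\,(b-1)\,z$ with $z$ a nonzero letter. The set $Z$ consists of $0^p$ and $(b-1)^p$. The set $Y$ contains all the others.

Suppose a rest state is kicked at time $0$ and the rule is followed afterwards. Place time $ip+j$, $0\le j<p$, in row $i$ and column $j$. All rows with $i<0$ equal some word $y_0\cdots y_{p-1}$. The kick is an ignition exactly when $y_{p-1}\ne0$ and $y_{p-2}\ne b-1$.

The clock condition at time $t$ requires an increment at time $t-p$. If the carry condition held at that time, then $X_{t-p-1}=0$ and the clock condition fails. So the clock condition can hold only at the times $p,2p,\dots$, and once it has failed at one of them it never holds again. In particular, all increments outside column $0$ are carries.

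*Every ignition leads to $\Omega$.* Regard columns $0,\dots,p-2$ as a counter, whose value in row $i$ is
$$V_i=\sum_{j=0}^{p-2}X_{ip+j}\,b^j .$$
As long as the counter does not overflow, an increment in column $0$ adds one to its value, and the last column keeps its nonzero letter $y_{p-1}$. Put $B=(b-1)b^{p-2}$. Then $V_{-1}<B$.

At time $ip$ the letter at lag $\ell$ is the leading digit of $V_{i-m-1}$. Hence the clock condition holds in row $i\ge1$ exactly when column $0$ was incremented in row $i-1$ and $V_{i-m-1}<B$. The counter therefore increases by one in each row until it reaches $B$, continues for exactly $m$ more rows, and stops. No overflow occurs, because $B+m<b^{p-1}$. The final row is $u\,(b-1)\,y_{p-1}$.

*Any other kick from $\Omega\cup Z$ leads to a rest state outside $Z$.* Suppose first that $y$ contains two zeros, as do $0^p$ and all words in $\Omega$. The increments in row $0$ end at the first letter different from $b-1$, before the last column. The clock condition fails at time $p$, since the kick was not an ignition, and nothing changes afterwards. The new word contains both a zero and a nonzero letter.

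If instead $y=(b-1)^p$, the carry turns row $0$ into zeros and then gives $X_p=1$. Nothing changes afterwards, and the new word is $10^{p-1}$.

*Every orbit in $Y$ contains a state whose kick is an ignition.* In a cyclic word without such a position, every nonzero letter is preceded by $b-1$. Such a word belongs to $Z$.

Now apply (2) to $\Omega$. An orbit has at most $p$ states, all of equal mass, so the flow into $\Omega$ is at least $\pi(Y)/p$. The flow out is at most $\theta$. Thus $\pi(Y)\le p\theta$.

Next apply (2) to $Z$. The flow out is $\theta\pi(Z)$. The flow in can come only from kicks in $Y$ which are not ignitions, so it is at most $\theta\pi(Y)$. Thus $\pi(Z)\le\pi(Y)$, and
$$\pi(\Omega)\ge1-2p\theta .$$
Letting $\theta\to0$, we find that the closure of $\mathcal M_5$ contains a mixture of the laws $P_y$, $y\in\Omega$.

Given $P$, choose $u$ so that the words $u\,(b-1)\,z$ differ from $w^{(p)}$ in at most five places. By (1), the corresponding mixtures converge to $P$. This proves Theorem 3.1.

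With only two lags, no lag can be spared for timing the computation. The word must now be recovered from the period itself. There is a further difficulty: every letter may be needed in the approximating sequence, so none can be reserved for the computation. We will recognize the computation by pairs of letters instead.

*Theorem 3.2:* There is a $b_0$ such that for every $b\ge b_0$ the set $\mathcal M_2$ is dense in $\mathcal P$.

PROOF: Identify $A$ with $\mathbb Z/b$. Call a pair $(z,x)$ *smooth* if $x-z\in\{0,1\}$, and call a cyclic word smooth if all its consecutive pairs are smooth. Divide $A$ into seven zones by
$$\tau(x)=\lfloor 7x/b\rfloor\in\mathbb Z/7,\qquad 0\le x<b.$$
For $b\ge7$, a smooth pair has $\tau(x)-\tau(z)\in\{0,1\}$.

By (1) it suffices to approximate $P_w$ for a given word $w=w_0\cdots w_{d-1}$. We use the lags $a$ and $a+d$, where $a=dn-1$ and $n$ is large. An $a$-periodic sequence will be described by the cyclic word $y_j=X_{jd}$, $j\in\mathbb Z/a$. Since $dn\equiv1\pmod a$, this means $X_t=y_{tn}$.

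*Step 1: the target.* Put $g_j=w_{\lfloor j/n\rfloor}$ for $1\le j<a-b$, and $g_j=0$ for $a-b\le j<a$. Define $y^*_0=0$ and, for $1\le j<a$,
$$y^*_j=\begin{cases}y^*_{j-1}&\text{if }y^*_{j-1}=g_j,\\ y^*_{j-1}+1&\text{otherwise.}\end{cases}$$
Then $y^*_{a-1}=0$, so $y^*$ is a smooth cyclic word.

Fix a block length $s$. If $j=in+k$ with $b\le k\le n-b-s-2$, then
$$y^*_j\,y^*_{j+n}\cdots y^*_{j+(s-1)n}=w_iw_{i+1}\cdots w_{i+s-1},$$
with indices taken modulo $a$ on the left and modulo $d$ on the right. Indeed, each reduction modulo $a$ increases the offset $k$ by one. The number of excluded $j$ is bounded as $n\to\infty$. So the periodic process described by $y^*$ converges to $P_w$.

*Step 2: a fixed machine.* Consider a finite state head which travels in one direction around a circular tape of $a$ cells and rewrites each cell as it passes. It starts by writing $\#$ in cell $0$, while the other cells hold the blank $\square$. Such a machine can simulate any deterministic Turing machine confined to cells $1,\dots,a-1$. It marks the position of the simulated head. For a step to the left, it advances a second mark on successive turns until that mark immediately precedes the first.

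Fix a standard self-delimiting binary code for the pairs $(b,w)$, with all code words beginning with $1$. Program the machine as follows. It counts the cells, reads $(b,w)$ from the leading binary digits of $a$, and computes $y^*$. On its last turn it leaves $\#$ in cell $0$, and in each cell $1\le j<a$ it writes one of fourteen *instruction* symbols,
$$I_k^v,\qquad k=\tau(y^*_{j-1})-2,\qquad v=y^*_j-y^*_{j-1}\in\{0,1\}.$$
It halts on returning to $\#$. Apart from the output, this takes $O(\log a)$ space. For each $(b,w)$ there are arbitrarily large $a\equiv-1\pmod d$ with the required leading digits, and we use only these.

The machine is independent of $b$, $w$ and $a$. Let $\mathsf T$ be its set of tape symbols other than instructions. Let $\mathsf H$ be its set of *heads*, where a head $h$ records the current state and the symbol $\operatorname{out}(h)$ just written. Let $h_0$ be the initial head. Write $\delta(h,x)$ for the head which follows $h$ on reading $x$, with $\delta(h,x)=0$ when the machine halts.

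*Step 3: the rule.* Choose $b_0$ so large that, for $b\ge b_0$, the following symbols can be identified with distinct nonzero letters of $A$, no two of them consecutive:

- the elements of $\mathsf T$ and $\mathsf H$, all in zone $1$;
- for each $k\in\mathbb Z/7$, a seed $\sigma_k$, an origin $o_k$, an eraser $e_k$ and the instructions $I_k^0,I_k^1$, all in zone $k$.

We put $X_t=F(z,x)$, where $z=X_{t-a-d}$ and $x=X_{t-a}$. Write $\Delta=\tau(x)-\tau(z)$. The rule is $F(z,x)=x$, except in the following cases.

| case | $z$ | $x$ | $\Delta$ | $F(z,x)$ |
|---|---|---|---|---|
| 1 | seed or eraser | any | $2,3$ | $e_{\tau(x)-2}$ |
| 2 | any | $\sigma_k$ | $-1,-2$ | $o_k$ |
| 3 | origin or $\square$ | eraser | any | $\square$ |
| 4 | eraser | origin | $0,1$ | $h_0$ |
| 5 | in $\mathsf H$ | in $\mathsf T$ | any | $\delta(z,x)$ |
| 6 | in $\mathsf T$, or an instruction | in $\mathsf H$ | any | $\operatorname{out}(x)$ |
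| 7 | any | $I_k^v$ | $-2$ | $z+v$ |

These cases are disjoint. Cases 2–7 involve different kinds of $x$. Case 1 differs from cases 2, 4 and 7 in $\Delta$, and from cases 3, 5 and 6 in $z$. No listed pair is smooth, either because of $\Delta$ or because it consists of two different special letters. So $F$ copies $x$ at every smooth pair.

Let $R$ consist of the $a$-periodic states with smooth cyclic words. The kick letter is $\sigma_{\tau(x)-2}$, and its rate is always $1$.

To verify (A), note that copying $x$ is always permitted and leads to an $a$-periodic state. If a pair $(y_{j-1},y_j)$ is not smooth, it is not a quiet context. We may then replace $y_j$ by $y_{j-1}$ and resume copying. Repeat this at $j+1,j+2,\dots$ until the next pair is smooth, which happens at the latest when the word has become constant. The number of nonsmooth pairs has now decreased. Repeating the procedure leads to $R$.

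*Step 4: every kick leads to $y^*$.* Kick a rest state with cyclic word $y$ at time $0$. Since $a$ and $d$ are coprime, every time has a unique representation
$$t=ia+j(a+d),\qquad 0\le i<a+d,\quad j\in\mathbb Z.$$
The time $t-a-d$ has coordinates $(i,j-1)$. The time $t-a$ has coordinates $(i-1,j)$ if $i\ge1$, and $(a+d-1,j-a)$ if $i=0$.

Suppose that two sequences satisfy $H_j=W_j=y_j$ for $j<0$, that $H_0$ is the kick letter, and that
$$H_j=F(H_{j-1},W_{j-a})\qquad(j\ge1),\tag{3}$$
$$W_j=F(W_{j-1},H_j)=F(W_{j-1},W_j)\qquad(j\ge0).\tag{4}$$
Then the trajectory after the kick is given by $X_t=H_j$ for $i=0$ and $X_t=W_j$ for $i\ge1$. Indeed, this sequence has the correct past, and it satisfies the recurrence at all $t>0$. We now exhibit such sequences, in three stages.

*Erasing.* Put $k=\tau(y_0)-2$. Then $H_0=\sigma_k$, and $W_0=o_k$ by case 2. For $1\le j<a$, smoothness of $y$ and cases 1 and 3 give
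$$H_j=e_{\tau(y_j)-2},\qquad W_j=\square .$$
The pair $(y_{-1},o_k)$ has $\Delta\in\{-1,-2\}$ and is not listed. Neither are $(o_k,\square)$ and $(\square,\square)$. So the second equality in (4) holds.

*Computing.* Case 4 gives $H_a=h_0$. From then on, by cases 5 and 6, $H_j$ and $W_j$ are the successive heads of the machine and the symbols which they write. Pairs of letters from $\mathsf T$ are not listed. On the last turn, consecutive instructions have $\Delta\in\{0,1\}$. The first instruction lies in zone $-2$ and follows $\#$, which lies in zone $1$, so this pair has $\Delta=-3$. None of these pairs is listed, and (4) holds throughout.

*Writing.* The machine halts at some index $J$ divisible by $a$, and $H_J=0=y^*_0$. An instruction followed by $0$ is not listed, so $W_J=0$ satisfies (4). For $1\le j<a$, case 7 and the choice of the instructions give $H_{J+j}=y^*_j$. Since $y^*$ is smooth, $W_{J+j}=y^*_j$ satisfies (4). From then on all pairs in (3) and (4) are smooth, and $y^*$ is copied forever.

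Apply (2) to the orbit $E$ of $y^*$. The flow out is zero and the flow in is $\pi(R\setminus E)$, so $\pi(E)=1$. Hence the periodic process described by $y^*$ lies in the closure of $\mathcal M_2$. Together with Step 1, this proves Theorem 3.2.

**Remark.** The set $\mathcal M_1$ is never dense. Each of its members either has independent neighboring letters or is first order Markov. It therefore satisfies $P(00)=P(0)^2$ or $P(000)P(0)=P(00)^2$. These are closed conditions, and $P_{001}$ violates both.

For the smallest memory pattern a single letter is enough, on any finite alphabet.

*Theorem 3.3:* For every $b\ge2$, the positive chains with $S\le1$ are dense in $\mathcal P$.

PROOF: Let $\mu$ be a strictly positive probability on $A^p$ which is invariant under cyclic rotation. Write a state as $xv$, where $x$ is the letter at lag $p$. For $x'\ne x$ put
$$q(x'\mid xv)=\varepsilon\,\frac{\mu(0v)}{\mu(xv)},$$
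and give the remaining probability to $x$. For small $\varepsilon>0$ this defines a positive chain. The product $\mu(xv)q(x'\mid xv)$ is symmetric in $x$ and $x'$, so
$$\sum_x\mu(xv)q(x'\mid xv)=\mu(x'v)=\mu(vx').$$
Thus $\mu$ is the stationary distribution of $p$ consecutive letters. When $x=0$ the transition probabilities do not depend on $v$, so $\{X_{-p}=0\}$ is a memory pattern. Take $\mu$ close to the uniform distribution on the rotations of $w^{(p)}$ and apply (1). This proves Theorem 3.3.

## IV. LIMITATIONS ON ESTIMATING THE SIZES OF MEMORY PATTERNS

The next theorem shows that any procedure which recognizes the chains of Section III is deceived by a process with no memory word at all.

*Theorem 4.1:* Let $\mathcal C$ be one of the following classes: $\mathcal M_5$; $\mathcal M_2$, provided $b\ge b_0$; or the positive chains with $S\le1$. Suppose that the sets $B_n\subset A^n$ satisfy
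$$\limsup_{n\to\infty}P(X_1^n\in B_n)=1\tag{5}$$
for all $P\in\mathcal C$. Then (5) also holds for some stationary ergodic process on $A$ which has full support and no memory words.

PROOF: The sets
$$U_j=\{P\in\mathcal P:\ P(X_1^n\in B_n)>1-1/j\text{ for some }n\ge j\}$$
are open and contain $\mathcal C$. They are dense by Section III.

For a word $w$, possibly empty, let $U'_w$ be the open set of laws such that
$$P(uwx)P(w)\ne P(uw)P(wx)$$
for some word $u$ and some letter $x$. Under such a law, $w$ has positive probability and is not a memory word. To see that $U'_w$ is dense, take a positive chain of order at most $r$, where $r\ge|w|$. Change its transition probabilities slightly after a single word of length $r+1$ which ends with $w$. The new chain belongs to $U'_w$, and the stationary law depends continuously on positive transition probabilities.

The ergodic laws form a $G_\delta$ subset of $\mathcal P$ [13], which is dense because it contains the positive chains. By Baire's theorem some ergodic law belongs to all the $U_j$ and all the $U'_w$. This proves Theorem 4.1.

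We can now collect the answers. An estimator of an infinite value is required to tend to infinity.

*Theorem 4.2:* Consider the class of stationary ergodic processes with full support on an alphabet of size $2\le b<\infty$.

1. None of $S$, $L$ and $N$ has a consistent estimator.
2. The quantity $\min(S,k)$ has a consistent estimator exactly when $k\le1$.
3. The quantities $\min(L,k)$ and $\min(N,k)$ have consistent estimators when $k\le2$. They have none when $k\ge6$, and none when $k\ge3$ and $b\ge b_0$.

The positive assertions hold with almost sure convergence. The negative ones hold even for convergence in probability.

PROOF: We have $S=0$ exactly for independent processes, so $\min(\chi_n,1)$ estimates $\min(S,1)$. The positive part of assertion 3 follows from Theorem 2.1.

Suppose $f_n$ consistently estimates one of the truncated quantities in a range which was declared impossible. On the corresponding class $\mathcal C$ of Theorem 4.1, that quantity is at most $k-1$. So the sets $B_n=\{f_n<k-\frac12\}$ satisfy (5) on $\mathcal C$. They then satisfy (5) for an ergodic process with full support and $S=L=N=\infty$. For this process $f_n$ must converge to $k$, which is a contradiction. Assertion 1 follows by truncating an estimator. This proves Theorem 4.2.

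**Remark.** The rejection probability of a test based on $n$ observations is continuous on $\mathcal P$. Hence a test which has level $\alpha$ on $\mathcal M_5$ rejects with probability at most $\alpha$ under every stationary law. This is a phenomenon of the kind found by Bahadur and Savage [1]. In particular, no amount of data yields a nontrivial lower confidence bound above five for the number of lags. For memory words without gaps, such lower bounds do exist [4].

**Remark.** For small alphabets, including the binary one, we have shown only that the least $k$ with $\mathcal M_k$ dense lies between two and five. We have not computed $b_0$. Our chains have very small transition probabilities, as they must in order to approximate periodic laws. We do not know whether $N$ can be estimated when a positive lower bound on all conditional probabilities is given in advance.

## V. APPENDIX

PROOF OF LEMMA 3.1: Fix $0<\eta<1$. Let $q_\eta$ be the transition law which follows $F$ at quiet contexts. At any other context it follows $F$ with probability $1-\eta$, and chooses a uniformly random letter with probability $\eta$. Let $Q_\eta$ be its transition matrix on states. By (A), this chain almost surely enters $R$, and there it moves according to $T$.

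For $0<\varepsilon<1/2$, define a second chain. At the state $x$ it appends the kick letter with probability $\varepsilon r(x)$, appends a uniformly random letter with probability $\varepsilon^2$, and otherwise uses $q_\eta$. This is a positive chain with lag set $\Lambda$. Denote its matrix by $Q_{\eta,\varepsilon}$ and its stationary vector by $\pi_{\eta,\varepsilon}$.

Let $\pi_\eta$ be a limit point of $\pi_{\eta,\varepsilon}$ as $\varepsilon\to0$. It is stationary for $Q_\eta$, so it is carried by $R$ and is $T$-invariant. The probability of a word is a continuous function of the stationary vector and the transition probabilities. Hence the mixture of periodic processes defined by $\pi_\eta$ is a limit of positive chains with lag set $\Lambda$.

Let $\rho_\eta(x,O)$ be the probability that the $Q_\eta$-chain started at $x^+$ ends in the orbit $O$. For a union $E$ of orbits, let $f(x)$ be the probability that this chain, started at $x$, ends in $E$. Then $Q_\eta f=f$, and therefore
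$$Q_{\eta,\varepsilon}f(x)-f(x)=\varepsilon r(x)\big(f(x^+)-f(x)\big)+O(\varepsilon^2).$$
The left side has mean zero under $\pi_{\eta,\varepsilon}$. Divide by $\varepsilon$ and pass to the limit. Since $f=1_E$ on $R$, we obtain
$$\sum_{x\in R}\pi_\eta(x)r(x)\big(\rho_\eta(x,E)-1_E(x)\big)=0,$$
which is (2) for $\pi_\eta$ and $\rho_\eta$.

If the $T$-trajectory of $x^+$ enters $O$ after $s$ steps, then $\rho_\eta(x,O)\ge(1-\eta)^s$. Any limit point $(\pi,\rho)$ of $(\pi_\eta,\rho_\eta)$ as $\eta\to0$ therefore has all three properties. This proves Lemma 3.1.
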